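\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lseg}{L_{\rm seg}}
\newcommand{\Lno}{L_{\rm no}}
\newcommand{\Luni}{L_{\rm uni}}
\def\A{\mathcal{A}}
\newcommand{\etal}{{et~al.}}

\title{On Closed Fence Patrolling Beyond the Volume Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A closed fence is patrolled forever by $k$ agents, who may move in both
directions with maximum speeds $v_1\geq\ldots\geq v_k$. The goal is to minimize
the \emph{idle time}, the longest time that a point of the fence waits for a
visit. Czyzowicz et al.~(2011) gave a volume bound for this problem and an
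algorithm within a factor $2$ of it. We prove a stronger, explicit lower bound
on the idle time, valid for all speeds and all schedules, and we design
algorithms that approach it.

In particular:
(i) for two distinct speeds, we find the optimal idle time within a factor
$1+1/k$;
(ii) when many agents are nearly as fast as the fastest one, we find it within
a factor $1.28+o(1)$, and within $1+o(1)$ if moreover the agents of minimum
speed hold half of the total speed, or if the fence is open;
(iii) for arbitrary speeds, we lower the approximation ratio from $2$ to
$27/14$, and we characterize the speeds for which the volume bound is
asymptotically tight;
(iv) when overtaking is forbidden and $v_1$ is a vanishing fraction of the
total speed, we find the optimal idle time asymptotically.
\end{abstract}

\section{Introduction} \label{sec:intro}

In the fence patrolling problem of Czyzowicz~\etal~\cite{CGKK11}, agents
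$a_1,\ldots,a_k$ with maximum speeds $v_1\geq\ldots\geq v_k>0$ move forever
along a segment (an \emph{open} fence) or a circle (a \emph{closed} fence).
The \emph{idle time} of their schedule is the supremum of the lengths of the
time intervals in which some point receives no visit. By scaling, minimizing
the idle time on a given fence is the same as maximizing the length of a fence
with idle time at most $1$. We use the second formulation, and say that the
agents \emph{patrol} such a fence.

Write $S=\sum_{i=1}^k v_i$. Agent $a_i$ sees a length of at most $v_i$ in one
unit of time, so no fence longer than $S$ can be patrolled. This is the
\emph{volume bound}. Two algorithms were proposed in~\cite{CGKK11}. The
partition algorithm $\A_1$ gives $a_i$ a private piece of length $v_i/2$. It
patrols length $S/2$, so it is a $2$-approximation. The runners algorithm
$\A_2$ sends the $r$ fastest agents around the circle, equally spaced, at speed
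$v_r$. With the best $r$, it patrols length $\max_r rv_r$.

Neither algorithm is always optimal. For the circle, there is an example with
three agents in~\cite{CGKK11}. Dumitrescu, Ghosh and T\'oth~\cite{DGT14} beat
both algorithms for every $k\geq4$ with their train algorithm $\A_3$, in which
one fast agent shuttles between the two ends of a train of slow agents. They
also showed that very slow agents can be useless on a circle, and they
discussed a question from~\cite{CGKK11} on the need for overtaking. This leaves
open how good trains are, which agents are useful, and how much overtaking is
worth. To answer such questions one needs a limit on all schedules that is
stronger than the volume bound. Our main result is such a limit.

\paragraph{Historical perspective.}
Most later progress concerns two other settings. On the segment, Kawamura and
Kobayashi~\cite{KK15} found speeds for which length $\frac{21}{41}S$ can be
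patrolled. The constant was raised to $\frac{25}{48}-\eps$ in~\cite{DGT14}, to
$\frac23-\eps$ by Kawamura and Soejima~\cite{KS20}, and to $1-\eps$ by
Haeupler~\etal~\cite{HKMPP19}. The last authors also
proved~\cite[Theorem~2.1]{HKMPP19} that every patrolled segment has length at
most
\begin{equation} \label{eq:seg}
\sum_{i=1}^k \frac{v_1v_i}{v_1+v_i}.
\end{equation}
They noted that this is tight for equal speeds and for the speed patterns
of~\cite{DGT14,KS20}. On the \emph{unidirectional} circle, where all agents must
move clockwise, the conjectured optimality of $\A_2$ was disproved
in~\cite{DGT14,KS20}, and length $\Omega(S/\log\log k)$ can always be
patrolled~\cite{HKMPP19}.

For the ordinary, bidirectional circle, we know of no earlier general
improvement of the volume bound, and of no efficient algorithm with
approximation ratio below $2$.

\paragraph{Notation and terminology.}
Let $L$ be the supremum of the lengths of the circles that the agents can
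patrol. Thus the optimal idle time on a circle of unit length is $1/L$. We
define $\Lseg$, $\Luni$ and $\Lno$ likewise for the segment, the unidirectional
circle, and the circle without overtaking. A schedule need not use all agents.

We unroll a circle of length $\ell$ onto the real line, with clockwise as the
positive direction. The motion of $a_i$ is then a $v_i$-Lipschitz function
$f_i:[0,\infty)\to\RR$, and we call the functions $f_i+j\ell$, $j\in\ZZ$, the
\emph{copies} of $a_i$. The \emph{window} of a time $t$ is the interval
$[t-\frac12,t+\frac12]$. A copy $g$ \emph{covers} the point $(x,t)$ of the
position-time diagram if $g(s)=x$ for some $s$ in the window of $t$. It is
\emph{behind} $(x,t)$ if $g(s)<x$ for all such $s$. The circle is patrolled if
and only if every point with $t\geq\frac12$ is covered by some copy. Our
algorithms describe motions for all real times; the part with $t<0$ is ignored.

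Two functions of a parameter $u\in[0,v_1]$ appear throughout:
\begin{equation} \label{eq:BU}
B(u)=\sum_{i:\,v_i\geq u} v_i\,\frac{v_1+u}{v_1+v_i},
\qquad
U(u)=B(u)+\sum_{i:\,v_i<u} v_i\,\frac{v_1-u}{v_1-v_i}.
\end{equation}
One may think of $u$ as the speed at which the whole formation drifts around
the circle. The term of $a_i$ in either function is at most $v_i$, and $B(0)$
is the sum~\eqref{eq:seg}. Put
$$ B^*=\max_{1\leq r\leq k}B(v_r), \qquad U^*=\max_{1\leq r\leq k}U(v_r). $$
Raising $u$ to the nearest speed does not decrease $B(u)$, so $B(u)\leq B^*$
for all $u$. Hence $S/2\leq B(0)\leq B^*\leq U^*\leq S$.

\paragraph{Our results.}
\begin{enumerate}

\item Consider the circle with arbitrary speeds.

(i) We have $L\leq U^*$. See Theorem~\ref{thm:main}, Section~\ref{sec:lower}.

(ii) A simple algorithm has idle time at most $27/14$ times the optimum.
See Theorem~\ref{thm:ratio}, Section~\ref{sec:all}.

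(iii) Along any sequence of speed settings, $L/S\to1$ if and only if
$\min_u\sum_i v_i|v_i-u|=o(v_1S)$.
See Theorem~\ref{thm:tight}, Section~\ref{sec:all}.

\item Consider $n$ agents of speed $a$ and $m$ agents of speed $b<a$.

(i) Up to an additive error of at most $b$, we have
$L=\max\{na,\ n(a+b)/2+mb\}$. This yields a $(1+1/k)$-approximation, and it
gives, up to one agent, the number of slow agents at which they become useful.
See Theorem~\ref{thm:two}, Section~\ref{sec:two}.

(ii) On the unidirectional circle, $\A_2$ is optimal for these agents.
See Proposition~\ref{prop:uni}, Section~\ref{sec:lower}.

\item Consider settings with many agents.

(i) Let $0<\eps<1/7$. If at least $4/\eps^3$ agents have speed at least
$(1-\eps)v_1$, then $(1-7\eps)B^*\leq L\leq1.28\,B^*$. The factor $1.28$ becomes
$1$ if the agents of speed $v_k$ have total speed at least $S/2$. The first
hypothesis alone implies that~\eqref{eq:seg} is attained on the segment up to a
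factor $1-7\eps$. See Theorem~\ref{thm:many}, Section~\ref{sec:many}.

(ii) If $v_1=o(S)$, then $L\geq(1-o(1))S/(1+\ln2)$, which is about $0.59\,S$.
See Theorem~\ref{thm:ln2}, Section~\ref{sec:many}.

\item Consider the circle without overtaking. We have
$\Lno\leq\max_r(v_1+\ldots+v_r+rv_r)/2$, with asymptotic equality if
$v_1=o(S)$. Overtaking can improve the idle time by a factor arbitrarily close
to $2$, and never by more. See Theorem~\ref{thm:no}, Section~\ref{sec:two}, and
the end of Section~\ref{sec:all}.

\end{enumerate}

\section{A Lower Bound on the Idle Time for Circle Patrolling} \label{sec:lower}

\paragraph{A walk with two kinds of steps.}
Given a schedule, we walk from left to right in its position-time diagram. Each
step gets past one copy that covers the current point. A \emph{short} step
advances little, but the schedule decides whether it goes forward or backward
in time. A \emph{long} step advances more, but we choose its direction in time.

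Short steps are a version of the argument of Haeupler~\etal~\cite{HKMPP19}
for~\eqref{eq:seg}. They do not suffice on a circle, since agents that rotate
can push the walk backward in time and so meet it more often. We use long steps
to cancel this drift. A long step follows a line faster than all agents; such
lines were used for the unidirectional circle in~\cite{KS20}.

Fix a number $w>v_1$, and put
$$ \theta_i=\frac{v_i}{w+v_i}<\frac12, \qquad \rho_i=\frac{v_i}{w-v_i}. $$
All points $(x,t)$ in the next lemma are assumed to have $t\geq\frac12$.

\begin{lemma} \label{lem:steps}
Let $g$ be a copy of $a_i$ whose Lipschitz constant is strictly less than $v_i$.
\begin{enumerate} \itemsep 0pt
\item[{\rm (i)}] If $g$ is behind $(x,t)$ and $x'-x\geq w|t'-t|$, then $g$ is
behind $(x',t')$.
\item[{\rm (ii)}] {\rm (Short step.)} If $g$ covers $(x,t)$, then $g$ is behind
$(x+w\theta_i,t')$ for some $t'$ with $|t'-t|\leq\theta_i$.
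\item[{\rm (iii)}] {\rm (Long step.)} If $g$ covers $(x,t)$ and
$\sigma\in\{-1,1\}$, then $g$ is behind $(x+w\rho_i,t+\sigma\rho_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $s'$ is in the window of $t'$, then $s=s'-(t'-t)$ is in the window of
$t$. Hence $g(s')\leq g(s)+w|t'-t|<x'$.

For the other parts, let $g(s)=x$ with $|s-t|\leq\frac12$.

(ii) Take $t'=t+2\theta_i(s-t)$. Then $|t'-t|\leq\theta_i$ and
$|t'-s|\leq\frac12-\theta_i$. Every time in the window of $t'$ is within
$1-\theta_i$ of $s$. In that window we thus have
$g<x+v_i(1-\theta_i)=x+w\theta_i$.

(iii) Every time in the window of $t+\sigma\rho_i$ is within $1+\rho_i$ of $s$.
In that window we thus have $g<x+v_i(1+\rho_i)=x+w\rho_i$.
\end{proof}

We now take short steps for a fraction $\alpha_i$ of the copies of $a_i$.

\begin{lemma} \label{lem:walk}
If $\alpha_1,\ldots,\alpha_k\in[0,1]$ satisfy
$\sum_i\alpha_i\theta_i=\sum_i(1-\alpha_i)\rho_i=A$, then $L\leq2wA$.
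\end{lemma}

\begin{proof}
Suppose that a circle of length $\ell>2wA$ is patrolled. Multiply $\ell$ and
all positions by a factor slightly less than $1$. Then each $f_i$ has Lipschitz
constant strictly less than $v_i$, and still $\ell>2wA$.

Call the copy $f_i+j\ell$ \emph{short} if
$\lfloor(j+1)\alpha_i\rfloor>\lfloor j\alpha_i\rfloor$, and \emph{long}
otherwise. Among any $n$ consecutive copies of $a_i$, at most $\alpha_in+1$ are
short and at most $(1-\alpha_i)n+1$ are long.

We first choose where to start. Let $K$ be a large integer; below, $O(1)$
denotes quantities bounded independently of $K$. Put
$$ \kappa_i=\alpha_i\theta_i+(1-\alpha_i)\rho_i, \qquad Y=K\rho_1, \qquad
J=[Y+1,\,3Y+1], $$
and note that $\sum_i\kappa_i=2A$. Let $t_0$ minimize $\sum_i\kappa_if_i(t)$
over $t\in J$. Choose $\sigma\in\{-1,1\}$ so that $t_0+\sigma Y\in J$.

Start at $(0,t_0)$ and make $K$ steps. In each step, select a copy that covers
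the current point. If it is short, move as in Lemma~\ref{lem:steps}(ii). If it
is long, move as in Lemma~\ref{lem:steps}(iii), with the sign $\sigma$. A step
changes the time by at most $\rho_1$, so all times are at least $1$ and a
covering copy always exists. Write the final point as $(X,t_1)$, with
$t_1=t_0+\sigma T$. Then $|T|\leq Y$, $w|T|\leq X$, and $X\geq Kw\theta_k$. Put
$D_i=f_i(t_1)-f_i(t_0)$, so that $|D_i|\leq w|T|$.

Next we count the steps. By Lemma~\ref{lem:steps}, a selected copy is behind
all later points of the walk. In particular it is selected only once. Suppose
that $f_i+j\ell$ is selected. It is behind the final point, so
$f_i(t_1)+j\ell<X$. It is not behind the starting point, since otherwise, by
Lemma~\ref{lem:steps}(i), it would cover no point of the walk. Hence
$f_i(t_0)+j\ell\geq-v_i/2$. These two inequalities confine $j$ to an interval
of length $(X-D_i+v_i/2)/\ell$. So the numbers $p_i$ and $q_i$ of selected
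short and long copies of $a_i$ satisfy
\begin{equation} \label{eq:count}
p_i\leq\alpha_i\,\frac{X-D_i}{\ell}+O(1), \qquad
q_i\leq(1-\alpha_i)\,\frac{X-D_i}{\ell}+O(1).
\end{equation}

\emph{Case 1: $T\geq0$.} Then $t_1\in J$, so $\sum_i\kappa_iD_i\geq0$ by the
choice of $t_0$. By~\eqref{eq:count},
$$ X=w\sum_i(\theta_ip_i+\rho_iq_i)
\leq\frac{w}{\ell}\sum_i\kappa_i(X-D_i)+O(1)
\leq\frac{2wA}{\ell}\,X+O(1). $$

\emph{Case 2: $T<0$.} Over the whole walk, $x-\sigma wt$ increases by $X+w|T|$.
A long step leaves this quantity unchanged, and a short step for $a_i$
increases it by at most $2w\theta_i$. By~\eqref{eq:count},
$$ X+w|T|\leq2w\sum_i\theta_ip_i\leq\frac{2wA}{\ell}\,(X+w|T|)+O(1). $$

Since $2wA<\ell$, both cases give $X=O(1)$. For large $K$, this contradicts
$X\geq Kw\theta_k$.
\end{proof}

\begin{theorem} \label{thm:main}
For all speeds, $L\leq U^*$. Equivalently, every schedule on a circle of unit
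length has idle time at least $1/U^*$.
\end{theorem}

\begin{proof}
Start with all $\alpha_i=0$. Raise $\alpha_1$ continuously to $1$, then
$\alpha_2$, and so on. The difference
$\sum_i\alpha_i\theta_i-\sum_i(1-\alpha_i)\rho_i$ is negative at the start and
positive at the end. Stop when it is zero. At that moment there is an index $r$
with $\alpha_i=1$ for $i<r$ and $\alpha_i=0$ for $i>r$. Put $u=v_r$. If
$v_i=u$, then $(w+u)\theta_i=(w-u)\rho_i=v_i$. Hence Lemma~\ref{lem:walk} gives
$$ L\leq2wA=(w+u)\sum_i\alpha_i\theta_i+(w-u)\sum_i(1-\alpha_i)\rho_i
=\sum_{v_i\geq u}v_i\,\frac{w+u}{w+v_i}+\sum_{v_i<u}v_i\,\frac{w-u}{w-v_i}. $$
Bound the last expression by its maximum over $u\in\{v_1,\ldots,v_k\}$, and let
$w$ decrease to $v_1$.
\end{proof}

\paragraph{Useless agents.}
The function $U$ is concave on $[0,v_1]$. Indeed, the term of an agent of speed
$v_1$ is linear in $u$, and the term of any other agent is
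$$ v_i\,\min\left\{\frac{v_1+u}{v_1+v_i},\ \frac{v_1-u}{v_1-v_i}\right\}. $$
So the maximum of $U$ can be located from its slopes.

\begin{proposition} \label{prop:useless}
Suppose that exactly $n$ agents have speed $v_1$, and that
$\sum_{i>n}v_i/(v_1-v_i)\leq n/2$. Then $L=nv_1$. Thus some optimal schedule
uses only the $n$ fastest agents.
\end{proposition}

\begin{proof}
Just to the left of $v_1$, the slope of $U$ is
$n/2-\sum_{i>n}v_i/(v_1-v_i)\geq0$. Hence $U^*=U(v_1)=nv_1$. The $n$ fastest
agents patrol this length as runners.
\end{proof}

For example, $a_2,\ldots,a_k$ are useless whenever their total speed is at most
$v_1/3$. This was shown in~\cite[Proposition~2]{DGT14} for
$v_2=\ldots=v_k\leq v_1/(300k)$.

\paragraph{The unidirectional circle.}
The same walk shows that the conjecture of~\cite{CGKK11} on $\A_2$, although
false in general, holds for two speeds and any number of agents.

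\begin{proposition} \label{prop:uni}
For all speeds,
$$ \Luni\leq\max_{u\in\{v_1,\ldots,v_k\}}
\Bigg(\sum_{v_i\geq u}u+\sum_{v_i<u}v_i\,\frac{v_1-u}{v_1-v_i}\Bigg). $$
In particular, $\A_2$ is optimal on the unidirectional circle if there are at
most two distinct speeds.
\end{proposition}

\begin{proof}
Raise the $\alpha_i$ as in the proof of Theorem~\ref{thm:main}, but stop when
$\sum_i\alpha_i=\sum_i(1-\alpha_i)\rho_i$. Call this common value $A$. With
$u=v_r$ as before,
$$ wA=uA+(w-u)A=\sum_{v_i\geq u}u+\sum_{v_i<u}v_i\,\frac{w-u}{w-v_i}. $$
So it suffices to prove $\Luni\leq wA$ and let $w$ decrease to $v_1$.

Suppose that a length $\ell>(w+\eta)A$ is patrolled, for some $\eta>0$. All
copies are now nondecreasing. So a copy that covers $(x,t)$, or is behind it,
is behind $(x+\eta,t-1)$. Use this move as the short step in the proof of
Lemma~\ref{lem:walk}, with $\sigma=1$ and $t_0=K+1$. The proof
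of~\eqref{eq:count} is unchanged, and $X\geq K\min\{\eta,w\rho_k\}$. If
$T\geq0$, then all $D_i\geq0$, and
$$ X=\sum_i(\eta p_i+w\rho_iq_i)\leq\frac{(w+\eta)A}{\ell}\,X+O(1). $$
If $T<0$, then
$$ X+w|T|=(w+\eta)\sum_ip_i\leq\frac{(w+\eta)A}{\ell}\,(X+w|T|)+O(1). $$
Both are impossible for large $K$.

For $n$ agents of speed $a$ and $m$ agents of speed $b<a$, the bound is
$\max\{na,(n+m)b\}$, which is the length patrolled by $\A_2$.
\end{proof}

\section{Circle Patrolling with Two Speeds or Without Overtaking} \label{sec:two}

\paragraph{A conveyor schedule.}
Our first algorithm, $\A_4$, develops the train algorithm of~\cite{DGT14}. Some
agents, called \emph{guards}, move clockwise at a common speed $u>0$. Their
copies cut the position-time diagram into parallel strips. Call a strip
\emph{safe} if, on every line $x=\text{const}$, consecutive visits within the
closed strip are at most one time unit apart. The visits of the two guards on
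its boundary count. If all strips are safe, then the circle is patrolled. The
\emph{width} of a strip is the distance between its guards. A strip of width
$u$ is safe with no agent inside.

\begin{lemma} \label{lem:conveyor}
If $v\geq u$, then $n$ agents of speed $v$ can make a strip of width $n(v+u)/2$
safe, without leaving it and without overtaking each other.
\end{lemma}

\begin{proof}
Put $d=(v+u)/2$, and let the strip be $0\leq x-ut\leq nd$. If $v=u$, let the
$j$th agent follow the line $x-ut=jd$.

If $v>u$, confine the $j$th agent to $(j-1)d\leq x-ut\leq jd$. It starts on the
left boundary of this substrip, at a point where $t-x/v$ is an integer. It
moves right at full speed until it reaches the right boundary, and then moves
left at full speed for time $\frac12$. The first move keeps $t-x/v$ constant.
The second increases $t-x/v$ by $1$ and decreases $x-ut$ by $d$. So the agent
is back on the left boundary, with the next integer value of $t-x/v$, and the
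motion extends periodically.

Together, the $n$ agents trace the intersection of the strip with every line
$t-x/v=m$, $m\in\ZZ$. These lines are one time unit apart, so the strip is safe.
\end{proof}

\begin{theorem} \label{thm:two}
Consider $n\geq1$ agents of speed $a$ and $m\geq1$ agents of speed $b<a$, and
put
$$ M=\max\left\{na,\ \frac{n(a+b)}{2}+mb\right\}. $$
Then $M-b\leq L\leq M$. The better of $\A_2$ and $\A_4$ has idle time at most
$1+1/k$ times the optimum, where $k=n+m$.
\end{theorem}

\begin{proof}
We have $U(a)=na$ and $U(b)=n(a+b)/2+mb$. So $L\leq M$ by
Theorem~\ref{thm:main}.

In $\A_4$, let the slow agents be the guards, with $u=b$. Give $m-1$ of the $m$
strips width $b$, and place all fast agents in the remaining one. By
Lemma~\ref{lem:conveyor}, this patrols length $n(a+b)/2+(m-1)b$. Algorithm
$\A_2$ patrols length $\max\{na,kb\}$. The larger length $\ell$ satisfies
$\ell\geq M-b$ and $\ell\geq kb$. Hence $L\leq\ell+b\leq(1+1/k)\ell$.
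\end{proof}

\paragraph{Remark.}
The slow agents are useless if $mb\leq n(a-b)/2$, and they are useful if
$(m-1)b>n(a-b)/2$. For $n=1$, $a=1$ and $b=1/k$, we have $M\to3/2$ as
$k\to\infty$. So the limiting idle time $2/3$, achieved for these speeds by the
train algorithm~\cite[Proposition~1]{DGT14}, is optimal among all schedules.

\paragraph{Schedules without overtaking.}
A schedule that uses $r$ agents has \emph{no overtaking} if their copies can be
listed as $g_j$, $j\in\ZZ$, so that $g_j\leq g_{j+1}$ and $g_{j+r}=g_j+\ell$ at
all times. Agents may meet. On a segment, $\A_1$ is optimal among schedules
without overtaking~\cite{CGKK11}. We adapt that argument to the circle, where
rotation contributes an extra term.

\begin{theorem} \label{thm:no}
Let $N=\max_{1\leq r\leq k}(v_1+\ldots+v_r+rv_r)/2$. Then
$N-2\sqrt{v_1N}\leq\Lno\leq N$. In particular, $\Lno=(1-o(1))N$ if $v_1=o(S)$.
\end{theorem}

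\begin{proof}
Consider a schedule without overtaking in which $r$ agents patrol length
$\ell$. Let $s_j$ be the maximum speed of $g_j$, and number the copies so that
$s_0$ is the smallest. If $t\geq\frac12$ and $x>g_j(t)+s_j/2$, then all $g_i$
with $i\leq j$ are behind $(x,t)$. A later copy must cover $(x,t)$, so the
minimum of $g_{j+1}$ over the window of $t$ is at most $x$. Letting $x$
decrease, we find a time $t'$ with
$$ |t'-t|\leq\tfrac12 \quad\text{and}\quad g_{j+1}(t')\leq g_j(t)+s_j/2. $$
Apply this for $j=0,\ldots,r-1$ in turn, starting from $t=r$. We obtain a time
$t''$ with $|t''-t|\leq r/2$ and
$$ g_0(t)+\frac12\sum_{j=0}^{r-1}s_j\ \geq\ g_r(t'')=g_0(t'')+\ell
\ \geq\ g_0(t)-\frac{rs_0}{2}+\ell. $$
Since $s_0\leq v_r$ and $s_0+\ldots+s_{r-1}\leq v_1+\ldots+v_r$, we get
$\ell\leq N$.

For the other inequality we may assume $N>4v_1$. Let $r$ attain the maximum,
and put $u=v_r$ and $\delta=\sqrt{v_1/N}$. Then $N=\sum_{i\leq r}(v_i+u)/2$.
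Divide $a_1,\ldots,a_r$ into classes, where class $j\geq0$ contains the agents
with $(1-\delta)^{j+1}<v_i/v_1\leq(1-\delta)^j$. Each nonempty class supplies
one guard. Its other members use the smallest speed of the class, and they make
the strip in front of that guard safe as in Lemma~\ref{lem:conveyor}.

Each agent other than a guard contributes at least $(1-\delta)(v_i+u)/2$ to the
total width. The terms of the guards in $N$ add up to at most
$\sum_{j\geq0}(1-\delta)^jv_1=v_1/\delta$. So the total width is at least
$(1-\delta)N-v_1/\delta=N-2\sqrt{v_1N}$. The last claim follows from
$N\geq S/2$.
\end{proof}

\section{Open and Closed Fence Patrolling with Many Agents} \label{sec:many}

\paragraph{Trains and sweepers.}
A train loses coverage when it reverses. Haeupler~\etal~\cite{HKMPP19} repaired
this loss on the segment by lining up the reversals so that one fast agent can
attend to all of them. Our algorithm $\A_5$ builds on their idea. A few fast
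agents, called \emph{sweepers}, run counterclockwise. The others form trains of
different speeds, and a member of a train may reverse only when it meets a
sweeper. The reversals are chosen so that all trains drift clockwise at the
same average speed $u$.

Let $h$ equally spaced sweepers run at speed $w$ on a circle of length $\ell$.
Replace the time coordinate by
$$ \tau=t+x/w, \qquad\text{and put}\qquad Q=\frac{\ell}{hw}. $$
With a suitable origin, the copies of the sweepers are the lines
$\tau\in Q\ZZ$. Call the intervals $[jQ,(j+1)Q]$ \emph{slots}. For fixed $x$,
the coordinates $\tau$ and $t$ differ by a constant, so covering has the same
meaning in both. We record two facts.

\begin{enumerate} \itemsep 0pt
\item[(a)] A point $(x,\tau)$ is covered by a sweeper unless the window of
$\tau$ lies inside a slot.
\item[(b)] An agent of speed $v\leq w$ can follow any piecewise linear path
with $dx/d\tau=\pm c$, where $c=wv/(w+v)$. Indeed, $dt/d\tau=1\mp c/w>0$. The
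velocity $dx/dt$ is $c/(1-c/w)=v$ for the plus sign, and $-c/(1+c/w)>-v$ for
the minus sign.
\end{enumerate}

\begin{lemma} \label{lem:trains}
Let $h>16$ be an integer and let $0\leq u\leq w$. Let $I$ index a set of agents
with speeds in $[u,w]$, and put
$$ Z=\sum_{i\in I}v_i\,\frac{w+u}{w+v_i}, \qquad
\ell=\left(1-\frac{4}{\sqrt h}\right)Z. $$
Together with $h$ further agents of speed at least $w$, these agents patrol a
circle of length $\ell$. If $u=0$, then together with $2h$ such agents they
patrol a segment of length $\ell$.
\end{lemma}

\begin{proof}
Consider the circle, with the $h$ further agents as sweepers. Put
$\mu=wu/(w+u)$, so that
\begin{equation} \label{eq:shear}
x-ut=(1+u/w)(x-\mu\tau).
\end{equation}

We first schedule one train of $n$ agents of speed $v\in[u,w]$. Let
$c=wv/(w+v)$, and note that $c\geq\mu$. Define a continuous function $z$ with
$z(0)=0$, slot by slot. In a slot, $z$ has slope $c$ if $z(\tau)\leq\mu\tau$ at
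the beginning of the slot, and slope $-c$ otherwise. In the first case
$z(\tau)-\mu\tau$ increases by $(c-\mu)Q$, and in the second it decreases by
$(c+\mu)Q$. By induction,
$$ |z(\tau)-\mu\tau|\leq2cQ. $$
Extend $z$ to negative $\tau$ as an odd function.

For an offset $y$, let the $j$th agent follow $x=y+z(\tau)+(j-\frac12)c$. This
is possible by~(b). If the window of $\tau$ lies inside a slot, then in this
window the agent traverses $[y+z(\tau)+(j-1)c,\ y+z(\tau)+jc]$. So by~(a), the
train and the sweepers cover all points with
$$ y+2cQ\leq x-\mu\tau\leq y+nc-2cQ. $$
By~\eqref{eq:shear}, they cover all points for which $x-ut$ lies in a certain
interval, which we can place anywhere by choosing $y$. Since
$(1+u/w)c=v(w+u)/(w+v)\leq v$, the length of this interval is at least
\begin{equation} \label{eq:train}
nv\,\frac{w+u}{w+v}-4vQ.
\end{equation}
(The interval may be empty if this number is negative.)

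Now put $\delta=2/\sqrt h$. For each $j\geq0$, form a train from the agents of
$I$ with $(1-\delta)^{j+1}<v_i/w\leq(1-\delta)^j$, if there are any, and use
their smallest speed. This multiplies each term of $Z$ by at least $1-\delta$.
The speeds of the trains add up to at most $w/\delta$. Place their intervals
side by side. By~\eqref{eq:train}, the total length is at least
$$ (1-\delta)Z-\frac{4wQ}{\delta}=(1-\delta)Z-\delta\ell
\geq(1-2\delta)Z=\ell. $$
Hence the whole circle is covered at all times.

On the segment $[0,\ell]$, let the $2h$ further agents shuttle between the
endpoints at speed $w$. Their period is $2\ell/w=2hQ$. If their phases are $Q$
apart, then their leftward runs trace the lines $\tau\in Q\ZZ$ over $[0,\ell]$.
So~(a) holds there. Use the same trains, with $u=0$, to cover $[0,\ell]$, and
replace each position outside the segment by the nearest endpoint.
\end{proof}

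Lemma~\ref{lem:trains} lets us approach $B^*$. We next compare $B^*$ with the
two upper bounds on $L$.

\begin{lemma} \label{lem:compare}
{\rm (i)} For all speeds, $S\leq(1+\ln2)B^*$ and $U^*\leq1.28\,B^*$.

{\rm (ii)} Suppose that exactly $m$ agents have speed $v_k$. Then $U^*=B^*$ if
\begin{equation} \label{eq:heavy}
mv_k\geq(v_1-v_k)\sum_{v_i>v_k}\frac{v_i}{v_1+v_i},
\end{equation}
and in particular if $mv_k\geq S/2$.
\end{lemma}

\begin{proof}
(i) Scale so that $v_1=1$. For $0\leq y\leq1$, put
$$ G(y)=\sum_{v_i\geq y}\frac{v_i}{1+v_i}=\frac{B(y)}{1+y}\leq\frac{B^*}{1+y}. $$
Then $S=G(0)+\int_0^1G(y)\,dy\leq(1+\ln2)B^*$.

Since $U(1)=B(1)$, it remains to bound $U(u)$ for $u<1$. Let
$\varphi(y)=(1-u)(1+y)/(1-y)$. The term of $a_i$ in $U(u)$ equals
$\frac{v_i}{1+v_i}\,\varphi(\min\{v_i,u\})$. Therefore
\begin{align*}
U(u)&=\varphi(0)G(0)+\int_0^u\varphi'(y)G(y)\,dy \\
&\leq(1-u)\left(1+\int_0^u\frac{2\,dy}{(1-y)^2(1+y)}\right)B^*
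=\left(1+\frac{1-u}{2}\,\ln\frac{1+u}{1-u}\right)B^*.
\end{align*}
With $\xi=\ln\frac{1+u}{1-u}$, the factor in front of $B^*$ is
$1+\xi/(e^\xi+1)$. This is less than $1.28$, because the minimum of
$0.28(e^\xi+1)-\xi$ is $1.28+\ln0.28>0$.

(ii) We may assume $v_k<v_1$. Just to the right of $v_k$, the slope of $U$ is
$$ \sum_{v_i>v_k}\frac{v_i}{v_1+v_i}-\frac{mv_k}{v_1-v_k}, $$
which is at most $0$ by~\eqref{eq:heavy}. By concavity,
$U^*=U(v_k)=B(v_k)\leq B^*$. Finally, the right side of~\eqref{eq:heavy} is at
most $S-mv_k$.
\end{proof}

\begin{theorem} \label{thm:many}
Let $0<\eps<1/7$, and suppose that at least $4/\eps^3$ agents have speed at
least $(1-\eps)v_1$.
\begin{enumerate} \itemsep 0pt
\item[{\rm (i)}] On the circle, $(1-7\eps)B^*\leq L\leq1.28\,B^*$.
\item[{\rm (ii)}] If moreover~\eqref{eq:heavy} holds, for instance if the
agents of speed $v_k$ have total speed at least $S/2$, then
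$(1-7\eps)B^*\leq L\leq B^*$.
\item[{\rm (iii)}] On the segment, $(1-7\eps)B(0)\leq\Lseg\leq B(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:main} and
Lemma~\ref{lem:compare}. The upper bound in (iii) is the bound~\eqref{eq:seg}
of~\cite{HKMPP19}.

Let $h=\lceil\eps^{-2}\rceil$ and $w=(1-\eps)v_1$. Then $h>16$,
$2h\leq3\eps^{-2}$, and $S\geq4\eps^{-3}w\geq3\eps^{-3}v_1$. So $v_{2h}\geq w$
and $2hv_1\leq\eps S$. Reserve $a_1,\ldots,a_{2h}$ as sweepers, and multiply
the speeds of all other agents by $1-\eps$.

For the circle, choose $r$ with $B(v_r)=B^*$. Apply Lemma~\ref{lem:trains} with
$u=(1-\eps)v_r$ to the slowed agents of speed at least $u$. The reserved agents
contribute at most $\eps S\leq2\eps B^*$ to $B(v_r)$, so
$Z\geq(1-\eps)(1-2\eps)B^*$. The patrolled length is at least
$(1-4\eps)Z\geq(1-7\eps)B^*$. For the segment, argue in the same way with $u=0$,
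using $S\leq2B(0)$.
\end{proof}

For example, take any speed setting and replace each agent by $n$ agents of the
same speed. As $n\to\infty$, the ratio $\Lseg/n$ tends to the
sum~\eqref{eq:seg} of the original setting. If~\eqref{eq:heavy} holds, then
$L/n$ tends to $(v_1+v_k)\sum_iv_i/(v_1+v_i)$.

The next guarantee does not need many agents near the top speed.

\begin{theorem} \label{thm:ln2}
For all speeds,
$L\geq\big(1-O\big((v_1/S)^{1/3}\big)\big)\,S/(1+\ln2)$, where the implied
constant is absolute.
\end{theorem}

\begin{proof}
Let $h=\lceil(S/v_1)^{2/3}\rceil$. We may assume that $S/v_1$ is large. Since
$k\geq S/v_1$, we then have $16<h<k$. Put $w=v_h$. By
Lemma~\ref{lem:compare}(i), applied to $a_h,\ldots,a_k$, there is a $u\leq w$
with
$$ \sum_{i>h,\ v_i\geq u}v_i\,\frac{w+u}{w+v_i}\geq\frac{S-hv_1}{1+\ln2}-v_1. $$
Now apply Lemma~\ref{lem:trains} with the sweepers $a_1,\ldots,a_h$.
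\end{proof}

\paragraph{Remark.}
No such result holds on the segment, where equal speeds give $\Lseg=S/2$. On
the circle, the constant $1/(1+\ln2)$ cannot be replaced by one above $2/3$. To
see this, take $mb=n(a-b)/2$ in Theorem~\ref{thm:two}, with $n$ and $a/b$ large.

\section{An Improved Idle Time for Arbitrary Speeds} \label{sec:all}

In this section we scale the speeds so that $v_1=1$.

\paragraph{A schedule with one sweeper.}
Algorithm $\A_6$ has a threshold $s$. Agent $a_1$ is the only sweeper, the
agents of speed at most $s$ reverse whenever they meet it, and the remaining
agents follow $\A_1$. This adapts the schedule of~\cite{HKMPP19} to the circle
and to slow agents of unequal speeds.

\begin{lemma} \label{lem:single}
For $0<s<1$, algorithm $\A_6$ patrols a circle of length
$$ \ell=\frac{1+s}{1+2s}\Bigg(\sum_{v_i\leq s}\frac{v_i}{1+v_i}
+\sum_{i\geq2,\ v_i>s}\frac{v_i}{2}\Bigg). $$
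\end{lemma}

\begin{proof}
Use the coordinates of Section~\ref{sec:many} with $h=w=1$, so that $Q=\ell$.
Let $z(\tau)$ be the distance from $\tau$ to $2\ell\ZZ$. Then $0\leq z\leq\ell$,
and $z$ has slope $1$ or $-1$ in each slot. For $v_i\leq s$, put
$c_i=v_i/(1+v_i)$, and let $W$ be the sum of these numbers. Divide $[0,W]$ into
intervals $I_i$ of lengths $c_i$, in nonincreasing order of length from left to
right. Let $a_i$ follow the path $x=y_i+c_iz(\tau)$, where $y_i$ is the midpoint
of $I_i$. This is possible by~(b).

If the window of $\tau$ lies inside a slot, then in this window $a_i$ traverses
$I_i+c_iz(\tau)$. The shifts $c_iz(\tau)$ are nonincreasing from left to right.
So the left end of each shifted interval is at most the right end of the
previous one. The first shifted interval starts at or before $s\ell/(1+s)$, and
the last ends at or after $W$. By~(a), all points with
$s\ell/(1+s)\leq x\leq W$ are covered.

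The rest of the circle is an arc of length at most $\ell-W+s\ell/(1+s)$. By the
choice of $\ell$, this equals $\sum_{i\geq2,\,v_i>s}v_i/2$. So the remaining
agents patrol it with $\A_1$.
\end{proof}

\begin{theorem} \label{thm:ratio}
For all speeds, the best of $\A_1$, $\A_2$, and $\A_6$ with $s=1/2$ has idle
time at most $27/14$ times the optimum on the circle.
\end{theorem}

\begin{proof}
Let $\ell_1$, $\ell_2$, $\ell_6$ be the lengths patrolled by the three
algorithms. Choose $u$ with $U(u)=U^*$, and write $U^*=\sum_iv_i\,e(v_i)$. Here
$e(v)=(1+u)/(1+v)$ for $v\geq u$, and $e(v)=(1-u)/(1-v)$ for $v<u$. By
Theorem~\ref{thm:main}, it suffices to show that
$U^*\leq\frac{27}{14}\max\{\ell_1,\ell_2,\ell_6\}$.

\emph{Case 1: $u\geq1/3$.} If $v<2u/3$, then
$e(v)\leq(1-u)/(1-2u/3)\leq6/7$. If $2u/3\leq v\leq u$, then
$v\,e(v)\leq v\leq(6v+u)/7$. If $v>u$, then $v/(1+v)\geq1/4$, so
$$ v\,e(v)=v-\frac{v}{1+v}\,(v-u)\leq\frac{6v+u}{7}. $$
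Let $r$ be the number of agents of speed at least $2u/3$. Then
$\ell_2\geq2ru/3$, and
$$ U^*\leq\frac67\,S+\frac{ru}{7}\leq\frac{12}{7}\,\ell_1+\frac{3}{14}\,\ell_2
\leq\frac{27}{14}\max\{\ell_1,\ell_2\}. $$

\emph{Case 2: $u<1/3$.} For every $v$ we have
$$ e(v)\leq\min\left\{1,\ \frac{4}{3(1+v)}\right\}
\leq\frac23+\frac49\cdot\frac{1}{1+v}. $$
The first inequality also gives $e(v)\leq\frac89=\frac23+\frac49\cdot\frac12$
for $v>\frac12$, and $e(v_1)\leq\frac23$. So by Lemma~\ref{lem:single},
$$ U^*\leq\frac23\,S+\frac49\Bigg(\sum_{v_i\leq1/2}\frac{v_i}{1+v_i}
+\sum_{i\geq2,\ v_i>1/2}\frac{v_i}{2}\Bigg)
=\frac43\,\ell_1+\frac{16}{27}\,\ell_6. $$
Finally, $\frac43+\frac{16}{27}=\frac{52}{27}<\frac{27}{14}$.
\end{proof}

\paragraph{When the volume bound is tight.}
Two ways of approaching the volume bound are known. Agents of nearly equal
speeds can act as runners~\cite{CGKK11}, and slow agents can be assisted by a
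much faster one~\cite{HKMPP19}. We show that the bound can be approached only
when the speeds are of one of these two kinds. Define
$$ \Delta=\min_{0\leq u\leq v_1}\ \frac{1}{v_1S}\sum_{i=1}^kv_i\,|v_i-u|. $$

\begin{theorem} \label{thm:tight}
For all speeds, $\Delta/2\leq1-L/S\leq5\Delta^{1/3}$. Hence, along any sequence
of speed settings, $L/S\to1$ if and only if $\Delta\to0$.
\end{theorem}

\begin{proof}
The term of $a_i$ in $U(u)$ falls short of $v_i$ by $v_i(v_i-u)/(1+v_i)$ if
$v_i\geq u$, and by $v_i(u-v_i)/(1-v_i)$ otherwise. Both amounts are at least
$v_i|v_i-u|/2$. So Theorem~\ref{thm:main} gives the first inequality.

For the second, let $u$ attain the minimum, and put $\eta=\Delta^{1/3}$. If
$\eta=0$, then all speeds are equal and $L=S$. So we may assume $0<\eta<1/5$.

Suppose that $u\geq\eta$. The agents with $|v_i-u|>\eta u$ have total speed at
most $\Delta S/\eta^2=\eta S$. So at least $(1-\eta)S/((1+\eta)u)$ agents have
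speed in $[(1-\eta)u,(1+\eta)u]$. Then $\A_2$ patrols length at least
$(1-\eta)^2S/(1+\eta)\geq(1-3\eta)S$.

Suppose that $u<\eta$. The agents with $v_i>2\eta$ have total speed at most
$\Delta S/\eta=\eta^2S$. By Lemma~\ref{lem:single} with $s=2\eta$, algorithm
$\A_6$ patrols length at least $(1-\eta^2)S/(1+4\eta)\geq(1-5\eta)S$.
\end{proof}

\paragraph{The value of overtaking.}
Algorithm $\A_1$ has no overtaking, so $L\leq2\Lno$ for all speeds. The factor
$2$ is best possible. Take the harmonic speeds $v_i=1/i$, and write
$H_k=\sum_{i\leq k}1/i$. Theorem~\ref{thm:no} gives $\Lno\leq(H_k+1)/2$. On the
other hand, the choice $u=0$ shows that $\Delta\leq\pi^2/(6H_k)$, so
$L=(1-o(1))H_k$ by Theorem~\ref{thm:tight}. With only two speeds, however,
overtaking gains a factor of at most $1+1/k$, since the schedules in
Theorem~\ref{thm:two} do not use it.

\paragraph{Remark.}
We have not determined the optimum on the circle for all speeds. With three or
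more distinct speeds, when neither~\eqref{eq:heavy} nor
Proposition~\ref{prop:useless} applies, a gap can remain between $B^*$ and
$U^*$. Under the hypothesis of Theorem~\ref{thm:many}, the asymptotic value of
$L$ lies in this gap, which is a factor of at most $1.28$. Finding it is an
open problem.

\end{document}
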